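# GLOBAL OPTIMIZATION OF FRACTIONAL BROWNIAN PATHS WITH AN ESTIMATED HÖLDER CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm MSPA$_{es}$ is a secant variant of Piyavskii's method. It assumes a Hölder exponent $1/\beta$ and replaces the unknown constant by $\lambda$ times the largest Hölder quotient between neighbouring trial points. We analyze it, without a stopping rule, on a fractional Brownian path of Hurst index $H$. For every $\lambda>1$, it converges almost surely if and only if $\beta H\le1$, that is, exactly when the path almost surely violates the assumed Hölder condition. If $\beta H<1$, the error after $k$ evaluations is almost surely $k^{-H/(1-\beta H)+o(1)}$. If $\beta H=1$ and $\lambda$ exceeds a constant depending on $H$ (at most $\sqrt2$ for $H\le1/2$), the error is $\exp(-\Theta(k/(\log k)^{\beta/2}))$ in probability, and no method has a better order in the exponent in this sense. The convergence criterion extends to the minimum of a fractional Brownian field along a cosine α-dense curve.

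**MSC.** 90C26, 65K05, 60G22.

**Keywords.** Global optimization, unknown Hölder constant, Piyavskii's method, fractional Brownian motion, α-dense curves.

## 1. INTRODUCTION

Consider the problem of computing

$$f^*=\min_{t\in[0,1]}f(t)\tag{1}$$

from the values of a continuous function at sequentially chosen trial points $t_1,t_2,\dots$. The error after $k$ trials is $e_k=\min_{l\le k}f(t_l)-f^*$. Covering methods rely on the condition

$$|f(t)-f(t')|\le h_f|t-t'|^{1/\beta},\qquad t,t'\in[0,1].\tag{2}$$

Piyavskii's method [12] treats $\beta=1$, and Gourdin, Jaumard and Ellaia [4] extended it to $\beta>1$. An unknown $h_f$ is usually estimated during the search and multiplied by a safety factor [7, 16]. Sahnoune, Guettal and Rahal [14] combine such an estimate with a secant construction in their algorithm MSPA$_{es}$, and apply it along α-dense curves. Their convergence theorems concern a known constant, and the estimated version is tested numerically.

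We ask what this method does on a random function whose roughness may or may not match the assumed exponent. The model is fractional Brownian motion of index $H\in(0,1)$, whose paths satisfy (2) exactly when $\beta H>1$. There are three regimes.

| Regime | Condition (2) | Behaviour of MSPA$_{es}$ |
|---|---|---|
| $\beta H>1$ | holds a.s. | fails with positive probability, for every $\lambda>1$ |
| $\beta H=1$ | fails a.s. | converges a.s. for every $\lambda>1$; if $\lambda>1/\sigma_H$, then $\log(1/e_k)$ has order $k/(\log k)^{\beta/2}$ in probability |
| $\beta H<1$ | fails a.s. | $e_k=k^{-H/(1-\beta H)+o(1)}$ a.s., for every $\lambda>1$ |

The constant $\sigma_H$ is defined in Section 2.2. We also prove that no sampling method improves on the order in the middle row.

The closest earlier results concern $H=1/2$ and algorithms designed for Brownian motion. Nonadaptive methods have mean error of order at least $k^{-1/2}$ [13]. Adaptive ones can attain any polynomial rate [2, 3], but their mean error is at least $\exp(-Ck/\log k)$ [1]. Grill, Valko and Munos [5] reach accuracy $\varepsilon$ with probability $1-\varepsilon$ in $O(\log^2(1/\varepsilon))$ expected evaluations. At a fixed confidence level, which is a weaker requirement, our result for $\beta=2$ and $\lambda>\sqrt2$ gives $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ evaluations, with no knowledge of the variance. To our knowledge, no rates under these measures were known for methods that estimate their Hölder constant.

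There are two main difficulties. The process is not Markov when $H\ne1/2$. Also, the estimate can decrease, because splitting an interval may erase its large quotient.

Section 2 contains the univariate analysis, and Section 3 treats α-dense curves. Section 4 discusses the parameters used in [14], and Section 5 concludes.

## 2. UNIVARIATE OPTIMIZATION WITH AN ESTIMATED CONSTANT

Fix $\beta\ge1$ and $\lambda>1$, and put $s=1/\beta$. Unless stated otherwise, the positive constants $c,C$ depend only on $H,\beta,\lambda$ and on any parameter shown as a subscript.

### 2.1. The algorithm

For $I=[u,v]$, put $f_I=\min\{f(u),f(v)\}$ and call $|f(v)-f(u)|/|I|^s$ the *quotient* of $I$. Given $\tilde h$ larger than this quotient, define

$$U_u(t)=f(u)-\tilde h(t-u)^s,\qquad U_v(t)=f(v)-\tilde h(v-t)^s,$$

$$\theta=\tfrac12\big(f(u)+f(v)-\tilde h|I|^s\big),\qquad \mu=U_u^{-1}(\theta),\qquad \vartheta=U_v^{-1}(\theta).$$

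As in [14], let $z_I$ be the point where the chords of $U_u$ and $U_v$ over $[\mu,\vartheta]$ meet. For $\beta=1$, take $z_I=\mu=\vartheta$. Set

$$\mathbf M(I)=\min\{U_u(z_I),U_v(z_I)\}.$$

**Algorithm 1** (MSPA$_{es}$ without a stopping rule)

- **Step 1.** Evaluate $f$ at $t_1=0$ and $t_2=1$.
- **Step $k\ge2$.** The points $t_1,\dots,t_k$ divide $[0,1]$ into *current* intervals. Let $h_k$ be their largest quotient, and use $\tilde h_k=\lambda h_k$ in the formulas above. Select the leftmost current interval $I_k$ minimizing $\mathbf M$. Evaluate $f$ at $t_{k+1}=z_{I_k}$, which splits $I_k$ into two *children*.

In our random models, the observed values are almost surely distinct. We assume this throughout, so the fallback estimate of [14] is never needed. The proofs use only $z_I\in[\mu,\vartheta]$, so they also cover the exact intersection of $U_u$ and $U_v$.

Step $k$ has *level* $j$ if $2^{-j-1}<|I_k|\le2^{-j}$. Its *anchor* $y_k$ is a point of $2^{-j}\mathbb Z\cap[0,1]$ nearest to the endpoint of $I_k$ with the smaller value.

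**Proposition 1.** *Let $\gamma=(1-1/\lambda)/2$ and $\kappa=\gamma^\beta$. Both children of $I_k$ have length at least $\kappa|I_k|$. Every current interval $I=[u,v]$ satisfies*

$$f_I-\tilde h_k|I|^s\le\mathbf M(I)\le f_I-\gamma\tilde h_k|I|^s,\tag{3}$$

$$\mathbf M(I)\le\max\{U_u(t),U_v(t)\}\quad\text{for all }t\in I.\tag{4}$$

*At most $C$ steps have a given level and anchor. In particular, $|I_k|\to0$.*

*Proof.* Put $q=(f(u)-f(v))/(\tilde h_k|I|^s)$, so that $|q|\le1/\lambda$. Then

$$\mu-u=\big(\tfrac{1+q}2\big)^\beta|I|,\qquad v-\vartheta=\big(\tfrac{1-q}2\big)^\beta|I|.$$

Both lengths are at least $\kappa|I|$, and their sum is at most $|I|$. The difference $U_u-U_v$ is nonnegative at $\mu$ and nonpositive at $\vartheta$, so $z_I\in[\mu,\vartheta]$.

Hence $\mathbf M(I)\le\theta=f_I-\frac12(1-|q|)\tilde h_k|I|^s$. The lower bound in (3) is immediate. As in [14], (4) holds because $U_u$ decreases and $U_v$ increases.

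Finally, the points added at steps of level $j$ are $\kappa2^{-j-1}$-separated, and each lies within $2^{1-j}$ of its anchor. □

Let $D_k$ be the largest current length, and write osc for the oscillation of a function. Comparing $I_k$ with a longest interval in (3) gives

$$\gamma D_k^s\le|I_k|^s+(\operatorname{osc}f)/\tilde h_k.\tag{5}$$

**Proposition 2.** *For continuous $f$, the trial points are dense in $[0,1]$ if and only if $\sup_kh_k=\infty$.*

*Proof.* If $h_k$ is unbounded, (5) shows that the nonincreasing sequence $D_k$ tends to zero.

Conversely, applying (3) to $I_k$ and to an interval adjacent to the best trial gives

$$f_{I_k}\le f^*+e_k+\tilde h_k|I_k|^s.\tag{6}$$

If $h_k$ were bounded and the trials dense, then (6) and uniform continuity would give $f(t_k)\to f^*$. Density would force $f$ to be constant. □

### 2.2. Adaptive sampling of fractional Brownian motion

Let $X$ be the centered continuous Gaussian process on $\mathbb R$ with $X_0=0$ and $E(X_t-X_u)^2=|t-u|^{2H}$. For the rest of Section 2, $f$ is its restriction to $[0,1]$. We use three standard facts.

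1. Almost surely, $f$ is Hölder of every exponent below $H$. By the law of the iterated logarithm, it is not Hölder of exponent $H$, and neither $0$ nor $1$ is a minimizer.
2. If $\phi$ is smooth and compactly supported, then $\phi-\phi(0)$ lies in the Cameron–Martin space, with squared norm $c\int|\omega|^{1+2H}|\hat\phi(\omega)|^2d\omega$.
3. By Pitt [11], there is $\sigma_H>0$ such that $\operatorname{Var}(X_t\mid X_u:|u-t|\ge r)=\sigma_H^2r^{2H}$ for $0<r\le|t|$.

Let $\mathcal F_k$ be generated by the first $k$ trials. Each trial point is a function of earlier values, so the law of $X$ given $\mathcal F_k$ is the same as if the points had been fixed in advance.

Let $r_k$ be the length of the shorter child of $I_k$. Subtract from $X_{t_{k+1}}$ its best prediction from the values outside the window $(t_{k+1}-r_k,t_{k+1}+r_k)$, and let $\zeta_k$ be this residual divided by $\sigma_Hr_k^H$. Gaussian regression gives

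$$f=f^{(k)}+\zeta_k\phi_k,\tag{7}$$

where $\zeta_k$ is standard normal and independent of $(\mathcal F_k,f^{(k)})$. The function $\phi_k$ is $\mathcal F_k$-measurable, vanishes outside the window, and satisfies $\phi_k(t_{k+1})=\sigma_Hr_k^H$. By Cauchy–Schwarz, $|\phi_k|\le r_k^H$.

Thus the increment $\Delta_k$ of $f$ over the shorter child satisfies, with $\zeta$ standard normal,

$$P\big(|\Delta_k|\ge xr_k^H\mid\mathcal F_k,f^{(k)}\big)\ge P(|\zeta|\ge x/\sigma_H).\tag{8}$$

We also use a standard decomposition into independent local pieces. Take a smooth $\psi$ supported in $[-\frac12,\frac12]$ with $\psi(0)\ne0$, and a white noise $W$ on $\mathbb R\times(0,\infty)$. By translation invariance and scaling, we may realize $X$ as

$$X_t=c\iint r^{H-1}\big[\psi\big(\tfrac{t-u}r\big)-\psi\big(\tfrac{-u}r\big)\big]W(du,dr).$$

Separate the region $r\ge1$ from the boxes $2^{-j}([i-\frac12,i+\frac12)\times[\frac12,1))$. This gives

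$$X_t=Y_{-1}(t)+\sum_{j\ge0}\big(Y_j(t)-Y_j(0)\big),\qquad Y_j(t)=\sum_{i\in\mathbb Z}2^{-jH}\xi_{j,i}(2^jt-i).\tag{9}$$

The *pieces* $\xi_{j,i}$ are independent copies of a smooth centered Gaussian function $\xi$ that vanishes outside $(-1,1)$ and has $\operatorname{Var}\xi(0)>0$. The process $Y_{-1}$ is smooth and independent of them, and each $Y_j$ with $j\ge0$ is stationary. By Fernique's theorem, $\|\xi\|_{C^1}$ and $\sup_{[-1,2]}|Y_{-1}'|$ have Gaussian tails.

We regard $Y_{-1}$ as known. The piece $\xi_{j,i}$ is *revealed* once the interval $2^{-j}(i-1,i+1)$ contains $0$ or a trial point. The revealed pieces determine all the observations. By induction, the other pieces therefore remain independent copies of $\xi$, conditionally on the revealed ones.

The next lemma extends a Brownian estimate [3, Lemma 8].

**Lemma 3.** *Let $I\subset[-1,2]$ be an interval of length at least $2^{-K^2}$, chosen after at most $K$ adaptive evaluations. For large $K$,*

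$$P\big(\operatorname{osc}_IX>C|I|^H\sqrt{\log K}\big)\le K^{-3}.$$

*Proof.* Each evaluation reveals at most two new pieces for each $j$. Once $I$ is chosen, at most $3+2^j|I|$ unrevealed pieces with first index $j$ meet it. Apply a union bound first to the pieces as they are revealed, and then to these unrevealed ones.

With probability at least $1-K^{-3}$, every piece $\xi_{j,i}$ meeting $I$ has norm at most $C\sqrt{\log(K+j+2^j|I|)}$, and $|Y_{-1}'|\le C\sqrt{\log K}$ on $I$. By (9), the oscillation is then at most

$$C|I|\sqrt{\log K}+C\sum_{j\ge0}2^{-jH}\min\{1,2^j|I|\}\sqrt{\log(K+j+2^j|I|)}.$$

The weights decay geometrically on both sides of $j=\log_2(1/|I|)\le K^2$. Hence this expression is at most $C|I|^H\sqrt{\log K}$. □

### 2.3. The path near its minimum

The exponent in (11) below is due to Molchan [8]. Sharp persistence asymptotics and the local structure at an extremum are studied in [9, 17], and we do not claim (11) as new. We include a short proof because we also need (10).

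**Lemma 4.** *For an integer $T\ge1$, let $\mathcal C_T=\{X_i\ge0\text{ for all integers }|i|\le T\}$. Then $P(\mathcal C_T)\le1/(T+1)$, and for all $r,a,y>0$,*

$$P\Big(\sup_{|t|\le r}|X_t|>(C+y)r^H\Bigm|\mathcal C_T\Big)\le e^{-y^2/2},\tag{10}$$

$$P(X_t\ge-a\text{ for all }|t|\le r)\le Ca^{1/H}/r.\tag{11}$$

*Proof.* The events $\{X_{l+i}\ge X_l\text{ for all integers }|i|\le T\}$, $l=0,\dots,T$, are equiprobable and almost surely disjoint. This proves the first claim.

Hargé's inequality [6] states that if $G$ is a centered Gaussian vector, $\mathcal C$ a convex event of positive probability, and $\Phi$ a convex function, then

$$E\big[\Phi(G-E[G\mid\mathcal C])\mid\mathcal C\big]\le E\Phi(G).$$

Put $m(t)=E[X_t\mid\mathcal C_T]$. Apply the inequality to $\Phi=\exp(yr^{-H}\max|\cdot|)$ on finite subsets of $[-r,r]$. Gaussian concentration bounds the right side by $e^{Cy+y^2/2}$. Markov's inequality gives

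$$P\Big(\sup_{|t|\le r}|X_t-m(t)|>(C+y)r^H\Bigm|\mathcal C_T\Big)\le e^{-y^2/2}.\tag{12}$$

It remains to bound $m$. The function $Q(\mathbf a)=P(X_i\ge-a_i,\ 0<|i|\le T)$ is smooth and nondecreasing, and it is log-concave by Prékopa's theorem. Put $p_i=\partial_i\log Q(0)$, so that $p_i=p_{-i}\ge0$. Gaussian integration by parts gives

$$m(t)=\sum_{i=1}^Tp_i\,\Gamma(|t|,i),\qquad\Gamma(u,v)=u^{2H}+v^{2H}-\tfrac12(u+v)^{2H}-\tfrac12|u-v|^{2H}.$$

For $0\le u\le1$, we have $\Gamma(u,1)=u^{2H}-\sum_{l\ge1}\binom{2H}{2l}u^{2l}$. The coefficients have a common sign and sum to $2^{2H-1}-1\in(-1,1)$. By symmetry and homogeneity,

$$c\min\{u,v\}^{2H}\le\Gamma(u,v)\le C\min\{u,v\}^{2H}.$$

Let $B_j=\{i:2^j\le|i|<2^{j+1},\ |i|\le T\}$ and $w_j=2^{jH}\sum_{i\in B_j}p_i$. Then $m\ge cw_j2^{jH}$ on $B_j$. If $w_j$ exceeds a sufficiently large constant, (12) shows that $X\ge2^{jH}$ on $B_j$ with conditional probability at least $1/2$. In that case log-concavity gives

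$$\tfrac12Q(0)\le Q(-2^{jH}\mathbf 1_{B_j})\le e^{-w_j}Q(0),$$

a contradiction. Hence $w_j\le C$ for every $j$.

It follows that

$$0\le m(t)\le C\sum_{j\ge0}2^{-jH}\min\{|t|,2^{j+1}\}^{2H}\le C|t|^H,$$

which proves (10). Also $\sum_ip_i\le C$, so log-concavity gives $Q(\mathbf1)\le e^CQ(0)\le C/(T+1)$. Self-similarity yields (11). □

Define

$$N_j(a)=\#\{t\in2^{-j}\mathbb Z\cap[0,1]:f(t)\le f^*+a2^{-jH}\}.$$

For $0<\delta<1/4$, let $\Omega_\delta$ be the event that $f\ge f^*+\delta$ outside $(2\delta,1-2\delta)$. Then $P(\Omega_\delta)\to1$ as $\delta\to0$.

Bounding the number of trials by the number of nearly optimal points is a standard device [10]. For $H=1/2$, a version of part (b) below is in [5].

**Proposition 5.**

(a) *For $0<r\le1$, the probability that $\{f\le f^*+\varepsilon\}$ has diameter at least $r$ is at most $C\varepsilon r^{-3}$. In particular, $f$ almost surely has a unique minimizer $\tau$.*

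(b) *For $a\ge1$ and $j\ge0$, we have $E[N_j(a);\Omega_\delta]\le C_\delta a^{1/H}$.*

(c) *Put $S(r)=r^{-H}\sup_{|t-\tau|\le r}|X_t-f^*|$. For $r,y>0$, we have $P(S(r)>C+y,\ \Omega_\delta)\le C_\delta e^{-y^2/2}$. Almost surely,*

$$\limsup_{r\to0}\frac{S(r)}{\sqrt{2\log\log(1/r)}}\le1.\tag{13}$$

*Proof.* (a) Divide $[0,1]$ into $\lceil4/r\rceil$ equal cells. On the stated event, two cells at distance at least $r/2$ have minima differing by at most $\varepsilon$.

For a fixed pair, choose a smooth bump of Cameron–Martin norm at most $Cr^{-H}$ that equals $1$ on the first cell and $0$ on the second. Conditionally on the component of $X$ orthogonal to this bump, the difference of the minima is Gaussian with standard deviation at least $cr^H$. Each of the $O(r^{-2})$ pairs therefore contributes at most $C\varepsilon r^{-H}$.

(b) If $a2^{-jH}\ge\delta$, then $N_j(a)\le2^{j+1}\le2(a/\delta)^{1/H}$. Otherwise, on $\Omega_\delta$, only points of $(2\delta,1-2\delta)$ are counted. By (11) and stationarity of increments, each is counted with probability at most $Ca^{1/H}2^{-j}/\delta$.

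(c) Let $\tau_l$ minimize $f$ on the grid of mesh $1/l$. Define $S_l(r)$ like $S(r)$, with $\tau_l$ and $f(\tau_l)$ in place of $\tau$ and $f^*$. Summing over the possible values of $\tau_l$ and using Lemma 4 with $T=\lfloor\delta l\rfloor$, we get

$$P\big(\tau_l\in[\delta,1-\delta],\ S_l(r)>C+y\big)\le\frac{l+1}{T+1}e^{-y^2/2}.$$

Since $\tau_l\to\tau$, Fatou's lemma gives the tail bound. Applying Borel–Cantelli along geometric sequences of radii, with ratio arbitrarily close to $1$, gives (13). □

### 2.4. Convergence result

The negative half of the next theorem uses the classical observation that a search which is not dense can miss a narrow well [15].

**Theorem 6.** *Let $\lambda>1$. If $\beta H\le1$, the trial points are almost surely dense, and $e_k\to0$. If $\beta H>1$, they are almost surely not dense, and $P(\inf_ke_k>R)>0$ for every $R>0$.*

*Proof.* If $\beta H\le1$, then $r_k^H\ge r_k^s$. By (8), for each fixed $x$, every step creates a quotient at least $x$ with conditional probability bounded away from zero. Thus $\sup_kh_k=\infty$ almost surely, and Proposition 2 applies.

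If $\beta H>1$, the path satisfies (2), so $h_k$ is bounded and the trials are not dense. Hence there are a fixed open interval $V\subset(0,1)$ and a number $R'$ such that, with positive probability, no trial lies in $V$ and $\operatorname{osc}f\le R'$.

Subtract from these paths a fixed smooth bump of height $R+R'+1$ supported in $V$. The trials are unchanged, and every error is now at least $R+1$. The shifted event has positive probability by the Cameron–Martin theorem. □

### 2.5. The rate for βH < 1

**Theorem 7.** *If $\beta H<1$ and $\lambda>1$, then almost surely*

$$\lim_{k\to\infty}\frac{\log(1/e_k)}{\log k}=\frac H{1-\beta H}.$$

*Proof.* Let $d_k$ be the smallest current length. We show that $k=d_k^{-(1-\beta H)+o(1)}$ and $e_k=d_k^{H+o(1)}$ almost surely.

1) *The size of the estimate.* Put $J_0=[0,1]$. Let $k_m$ be the first step whose shorter child has length at most $|J_{m-1}|/2$, and let $J_m$ be that child. For $k_m<k\le k_{m+1}$, the interval $J_m$ is still current and $|J_m|/2<d_k\le|J_m|$. Moreover,

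$$|J_m|\le d_{k_m}\le|I_{k_m}|\le|J_m|/\kappa.\tag{14}$$

Apply (8) at the stopping times $k_m$. By Borel–Cantelli, $|\Delta_{k_m}|\ge m^{-2}|J_m|^H$ for all large $m$. Since $m\le\log_2(1/|J_m|)$, this bounds $h_k$ from below. Hölder continuity bounds it from above, and together they give

$$\tilde h_k=d_k^{H-s+o(1)}.\tag{15}$$

2) *An upper bound for $e_k$ and a lower bound for $k$.* For $0<\eta<H$, let $R_\eta$ be the Hölder constant of $f$ for the exponent $H-\eta$. Applying (3) to the current interval containing $\tau$ gives

$$\mathbf M(I_k)-f^*\le\sup_{d>0}\big(R_\eta d^{H-\eta}-\gamma\tilde h_kd^s\big)=O\big(\tilde h_k^{-(H-\eta)/(s-H+\eta)}\big).$$

As $\eta$ is arbitrary, $\mathbf M(I_k)-f^*\le d_k^{H+o(1)}$. By (3), (15) and $|I_k|\ge d_k$,

$$f_{I_k}-f^*\le d_k^{H-s+o(1)}|I_k|^s.\tag{16}$$

At $k=k_m$, combine (14) with (16), and also with (5), (15) and $D_k\ge1/k$. We obtain

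$$e_k\le d_k^{H+o(1)},\qquad k\ge d_k^{-(1-\beta H)+o(1)}.$$

Both bounds extend to $k_m<k\le k_{m+1}$, since $e_k$ is nonincreasing and $d_k$ is comparable with $|J_m|$ there.

3) *An upper bound for $k$.* By Proposition 5(b), the sum $\sum_{i,j\ge0}N_j(2^i)2^{-i/H}(i+1)^{-2}(j+1)^{-2}$ is almost surely finite. Hence, for a finite random $R$,

$$N_j(a)\le R(j+1)^2a^{1/H}\log^2(2a)\qquad(j\ge0,\ a\ge1).\tag{17}$$

By (16) and Hölder continuity, the anchors of the steps $l\le k$ of level $j$ satisfy $f(y_l)-f^*\le d_k^{H-s-o(1)}2^{-js}$, uniformly in $l$ and $j$. By Proposition 1 and (17), the number of these steps is at most

$$d_k^{-o(1)}\min\big\{2^j,\ (2^{-j}/d_k)^{(s-H)/H}\big\}\le d_k^{-(1-\beta H)-o(1)}.$$

Here the minimum was bounded by the geometric mean with weights $1-\beta H$ and $\beta H$. There are $O(\log(1/d_k))$ levels, so $k\le d_k^{-(1-\beta H)-o(1)}$.

4) *A lower bound for $e_k$.* Fix $\eta>0$. For an integer $j\ge1$, put

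$$\varepsilon=2^{-j(H+\eta)},\qquad\rho=2^{-j(1+\eta)},\qquad F=\sum_{-1\le i<j}Y_i,\qquad Z=\sum_{i\ge j}Y_i.$$

Thus $X-F-Z$ is constant. A union bound over the pieces shows that, outside an event of probability at most $C2^{-j}$,

$$|Z|\le j2^{-jH},\qquad|F'|\le j2^{j(1-H)}\qquad\text{on }[-1,2].\tag{18}$$

Call $t_l$ *early* if $t_1,\dots,t_l$ are $2^{2-j}$-separated. Suppose that (18) holds and that an early point has $f(t_l)\le f^*+\varepsilon$. For large $j$, such a point has $[t_l-\rho,t_l+\rho]\subset[0,1]$, and therefore

$$F(t_l)\le\min_{[0,1]}F+3j2^{-jH},\tag{19}$$

$$Z(t_l+t)-Z(t_l)\ge-2j\varepsilon\quad\text{for all }|t|\le\rho.\tag{20}$$

Under (18), the number of early points satisfying (19) is at most $N_j(6j)$, as one sees by passing to the nearest grid points. By (17), this is at most $j^{3+1/H}$ for large $j$.

The restrictions of $Z$ to the $2^{-j}$-neighbourhoods of distinct early points involve disjoint sets of pieces. Given $F$ and the pieces for the earlier neighbourhoods, both $t_l$ and the validity of (19) are determined. Since $Z$ is stationary, the conditional probability of (20) at an early point equals its unconditional probability at $0$. By (18) and (11), this is at most

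$$P(X_t\ge-3j\varepsilon\text{ for }|t|\le\rho)+C2^{-j}\le Cj^{1/H}2^{-j\eta(1/H-1)}+C2^{-j}.$$

Take a union bound over the first $j^{3+1/H}$ early points satisfying (19). The resulting probabilities are summable in $j$. Thus, almost surely for all large $j$, the inequality $d_k\ge2^{2-j}$ implies $e_k>2^{-j(H+\eta)}$. As $\eta$ is arbitrary, $e_k\ge d_k^{H+o(1)}$. □

### 2.6. The rate for βH = 1

By (13), an estimate slightly above $\sqrt{2\log\log(1/\varepsilon)}$ is enough to retain the true minimizer until accuracy $\varepsilon$ is reached. Quotients of this order do appear, but later splits may erase them.

The key observation is that a large quotient found far above the minimum protects itself. While it is present, only nearly optimal intervals are split, and its own interval is not one of them.

**Theorem 8.** *Let $\beta H=1$ and $\lambda>1$.*

(a) *If $0<q<\min\{1,\lambda^2\sigma_H^2\}$, then almost surely $e_k\le\exp(-k^q)$ for all large $k$.*

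(b) *If $\lambda>1/\sigma_H$, then for every $p_0>0$ there is $c_0>0$ such that, for all large $k$,*

$$P\Big(e_k\le\exp\big(-c_0k/(\log k)^{\beta/2}\big)\Big)\ge1-p_0.$$

*Proof.* In case (b), put $q=1$. In both cases, choose $b\in(0,1)$ and $\eta\in(0,1/4)$ with $\sqrt q<(1-2\eta)\lambda\sigma_H\sqrt b$. For a large integer $K$ and $\log K\le J\le K^q$, put

$$L=\sqrt{\log K},\qquad x=\sigma_H\sqrt{2b}\,L,\qquad\varepsilon=2^{-J}.$$

For a continuous $w$ on $[0,1]$ with minimum $w^*$ and leftmost minimizer $\tau_w$, define

$$\Lambda(w)=\sup_{t\in[0,1]}\frac{w(t)-w^*}{\max\{\varepsilon,\ \lambda x|t-\tau_w|^H\}}.$$

Almost surely, for all large $K$ and all admissible $J$,

$$\Lambda(f)\le1-2\eta.\tag{21}$$

This follows from Hölder continuity when $|t-\tau|\le2^{-2\beta K^q}$, and from (13) for the other $t$.

Let $3I_k$ be the interval concentric with $I_k$ and three times as long. Let $\mathcal G$ be the event that

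$$\operatorname{osc}_{3I_k}X\le C_1L|I_k|^H\quad\text{and}\quad|\zeta_k|\le C_1L\qquad(2\le k\le K).$$

By Lemma 3, we can fix $C_1$ so that $P(\mathcal G^c)\le2K^{-2}$. On $\mathcal G$, we have $\tilde h_k\le AL$ for $k\le K$, where $A=\lambda C_1\kappa^{-H}$.

Call an interval *steep* if its quotient is at least $x$, and *low* if $f_I-f^*\le AL|I|^H$.

1) *Suppose that $\mathcal G$ holds, $\Lambda(f)\le1$, $k\le K$ and $e_k>\varepsilon$. If some current interval is steep, then $I_k$ is low.*

Indeed, let $[u,v]$ be the current interval containing $\tau$. Since $f(u)-f^*>\varepsilon$, we have

$$f(u)-f^*\le\lambda x|u-\tau|^H\le\tilde h_k|u-\tau|^H,$$

and likewise at $v$. By (4), $\mathbf M(I_k)\le\mathbf M([u,v])\le f^*$. The claim follows from (3).

2) *Few steps occur far above the minimum.* The value $f^*$ is not $\mathcal F_k$-measurable, so we describe these steps through the function $w=f^{(k)}$ of (7). Put $B=A+2C_1/\eta$, and let $W_k$ be the event that

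$$\min_{I_k}w-w^*\ge BL|I_k|^H,\qquad\Lambda(w)\le1-\eta,\qquad\min_{l\le k}f(t_l)-w^*>\varepsilon.\tag{22}$$

Let $\Sigma_k$ be the event that the shorter child of $I_k$ is steep. Since $W_k$ is determined by $(\mathcal F_k,f^{(k)})$, (8) gives

$$P(W_k\cap\Sigma_k)\ge p\,P(W_k),\qquad p=P(|\zeta|\ge\sqrt{2b}\,L)=K^{-b+o(1)}.$$

On $\mathcal G$, the functions $f$ and $w$ agree outside $I_k$ and differ by at most $C_1L|I_k|^H$ inside it. Under the first condition in (22), they therefore have the same minimum and the same minimizers, and

$$|f-w|\le\tfrac\eta2(w-w^*)\quad\text{on }[0,1].\tag{23}$$

Consequently, on $\mathcal G\cap W_k$, we have $\Lambda(f)\le1$ and $e_k>\varepsilon$, and neither $I_k$ nor its children are low.

Suppose that $\mathcal G$, $W_k\cap\Sigma_k$ and $W_l$ all occur, with $k<l\le K$. Then $e_i>\varepsilon$ for $i\le l$. Apply part 1 successively at steps $k+1,\dots,l$. At each of them the steep child of $I_k$ is current, so the selected interval is low and the steep child survives. In particular $I_l$ is low, which contradicts $W_l$.

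Thus the events $\mathcal G\cap W_k\cap\Sigma_k$ are disjoint, and

$$\sum_{k=2}^KP(W_k)\le\frac{1+KP(\mathcal G^c)}p\le K^{b+o(1)}.\tag{24}$$

3) *Counting all the steps.* Assume $\mathcal G$, (21) and $e_K>\varepsilon$. Suppose that a step $k\le K$ satisfies

$$f_{I_k}-f^*\ge(B+2C_1)L|I_k|^H.$$

Then $w=f^{(k)}$ is at least $f^*+BL|I_k|^H$ on $I_k$, and $w^*=f^*$. The first and third conditions in (22) follow. By (23), $\Lambda(w)\le(1-2\eta)/(1-\eta/2)\le1-\eta$. Hence $W_k$ occurs.

Any other step $k\le K$, of level $j$, satisfies

$$\varepsilon<(B+2C_1)L2^{-jH},\qquad f(y_k)-f^*\le(B+3C_1)L2^{-jH}.$$

The first inequality gives $j\le2\beta J$ for large $K$. By Proposition 1,

$$K-1\le\sum_{k=2}^K\mathbf1_{W_k}+C\sum_{0\le j\le2\beta J}N_j\big((B+3C_1)L\big).$$

Markov's inequality, (24) and Proposition 5(b) now yield

$$P\big(e_K>2^{-J},\ \Lambda(f)\le1-2\eta,\ \Omega_\delta\big)\le K^{b-1+o(1)}+C_{\delta,\eta}\frac{J(\log K)^{\beta/2}}K.\tag{25}$$

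For (a), take $J=K^q$ and let $K$ run through the powers of two. The right side of (25) is summable. By (21), Borel–Cantelli and monotonicity, $e_k\le2^{-(k/2)^q}$ for all large $k$, almost surely. Applying this with a slightly larger $q$ gives (a).

For (b), take $J=c_0K/((\log2)(\log K)^{\beta/2})$. Choose $\delta$ with $P(\Omega_\delta^c)<p_0/3$, and then $c_0$ so that the last term of (25) is below $p_0/3$. The probability that (21) fails tends to zero, which completes the proof. □

The next theorem shows that the order in (b) cannot be improved. It is a fractional counterpart of Calvin's Brownian bound [1].

**Theorem 9.** *Let $H\in(0,1)$ and $p_0>0$. There is $C_0$ such that, for all large $K$, every adaptive method, deterministic or randomized, satisfies*

$$P\Big(e_K\le\exp\big(-C_0K/(\log K)^{1/(2H)}\big)\Big)\le p_0.$$

*Proof.* By conditioning on its random seed, we may take the method to be deterministic. With $C_2$ to be chosen, put

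$$J=\lceil C_2K/(\log K)^{1/(2H)}\rceil,\qquad m=\lceil2K/J\rceil,\qquad\varepsilon=2^{-4J}.$$

Let $\hat t$ be the best trial point. Consider the intervals $\hat t\pm(2^{-j-1},2^{-j})$, $1\le j\le J$, with one sign chosen so that they all lie in $[0,1]$. Select $\ell=\lceil J/2\rceil$ of them that contain at most $m$ trials each.

The selected interval with index $j$ contains the support of an unrevealed piece of width comparable with $2^{-j}/m$. Let $v_j$ be its center. Conditionally on $Y_{-1}$ and all pieces except these $\ell$, the variables

$$V_j=2^{jH}\big(f(v_j)-f(\hat t)\big)$$

are independent Gaussians with standard deviations between $cm^{-H}$ and $Cm^{-H}$.

By Proposition 5(a), $P(e_K\le\varepsilon,\ |\hat t-\tau|\ge2^{-J})\le C2^{-J}$. If instead $e_K\le\varepsilon$ and $|\hat t-\tau|<2^{-J}$, then $-1\le V_j\le2S(2^{1-j})$.

By Proposition 5(c) and Markov's inequality, there is $A=A(p_0)$ such that, with probability at least $1-p_0/2$, at most $J/4$ indices $j\le J$ have $2S(2^{1-j})>A$. It therefore suffices to show that the event

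$$\mathcal V=\{\text{all }V_j\ge-1,\text{ and at least }\ell/2\text{ of them are at most }A\}$$

has conditional probability tending to zero uniformly.

If at least $\ell/4$ of the conditional means are at most $A+1$, this probability is at most $(1-e^{-C_Am^{2H}})^{\ell/4}$. Choose $C_2$ so that $C_Am^{2H}\le\frac12\log K$ for large $K$. The bound is then at most $\exp(-\ell K^{-1/2}/4)$, which tends to zero.

Otherwise, $\mathcal V$ forces at least $\ell/4$ of the variables to differ from their means by more than $1$. By the Chebyshev and Markov inequalities, this has probability at most $Cm^{-2H}$, which also tends to zero. □

**Corollary 10.** *If $\beta H=1$ and $\lambda>1/\sigma_H$, then for MSPA$_{es}$ the quantity $k^{-1}(\log k)^{\beta/2}\log(1/e_k)$ is bounded away from $0$ and $\infty$ in probability as $k\to\infty$.*

## 3. MULTIVARIATE OPTIMIZATION ALONG α-DENSE CURVES

### 3.1. The reduced problem

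Let $D=\prod_{i=1}^n[a_i,b_i]$ with $a_i<b_i$. The method RT-MSPA$_{es}$ of [14] applies Algorithm 1 on $[0,\pi]$ to $f=g\circ C_\alpha$, where $C_\alpha=(c_1,\dots,c_n)$ and

$$c_i(t)=\tfrac{a_i-b_i}2\cos(\alpha_it)+\tfrac{a_i+b_i}2,\qquad\alpha_1=1,\quad\alpha_i>0.$$

We take $g$ to be the centered continuous Gaussian field with $E(g(x)-g(y))^2=\|x-y\|^{2H}$ and $g(C_\alpha(0))=0$.

This field is locally Hölder of every exponent below $H$. Its Cameron–Martin space contains the smooth compactly supported functions vanishing at $C_\alpha(0)$. Pitt's variance identity [11] holds for it with a positive constant depending on $n$ and $H$.

### 3.2. Convergence result for RT-MSPA$_{es}$

**Theorem 11.** *Fix the curve and $\lambda>1$. If $\beta H\le1$, the best observed value converges almost surely to $\min_{[0,\pi]}g\circ C_\alpha$. If $\beta H>1$, then for every $R>0$, with positive probability all observed values exceed this minimum by more than $R$.*

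*Proof.* 1) Let $\beta H>1$. The curve is Lipschitz, so $f$ satisfies (2). Since $c_1$ is strictly increasing, an unsampled parameter interval corresponds to an unsampled slab of $D$. The proof of Theorem 6 applies with a bump supported in that slab and centered on the curve.

2) Let $\beta H\le1$. By Proposition 2, it suffices to show that $h_k$ is almost surely unbounded.

For $t\in[\delta,\pi-\delta]$ and $t'\in[0,\pi]$, we have $|\cos t-\cos t'|\ge c_\delta|t-t'|$. Hence, given $\mathcal F_k$, a trial in $[\delta,\pi-\delta]$ has conditional variance at least a fixed multiple of $r_k^{2H}$. By the conditional Borel–Cantelli lemma, $h_k$ is almost surely unbounded if infinitely many trials lie in this interval.

It remains to exclude the event that $h_k$ is bounded and the trials accumulate at an endpoint $t_0\in\{0,\pi\}$. On this event, the interval adjacent to $t_0$ is selected infinitely often, so (6) shows that every observed value is at least $f(t_0)$. By Proposition 1, every set $\{t:\kappa r\le|t-t_0|\le r\}$ with small $r$ contains a trial.

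Put $x_0=C_\alpha(t_0)$. Near $t_0$, the distance $\|C_\alpha(t)-x_0\|$ is comparable with $|t-t_0|$ or with $|t-t_0|^2$. So there is a constant $R_0$ such that every sufficiently small annulus $\{\rho\le\|x-x_0\|\le R_0\rho\}$ contains the image of a trial.

On the other hand, the event that $g<g(x_0)$ throughout such an annulus has positive probability, by a Cameron–Martin shift. The rescaled fields $\rho^{-H}(g(x_0+\rho\,\cdot)-g(x_0))$ form a stationary Gaussian process in $\log\rho$. Its covariances tend to zero, so it is ergodic. Hence that event almost surely occurs for arbitrarily small $\rho$, which is a contradiction. □

In particular, if $\beta H\le1$ and the curve is α-dense in $D$, the limiting error relative to $\min_Dg$ is almost surely at most $\sup\{|g(x)-g(y)|:x,y\in D,\ \|x-y\|\le\alpha\}$.

## 4. DISCUSSION AND REMARKS

**Remark 12.** We have $\sigma_H^2\ge1/2$ for $H\le1/2$. For $H=1/2$, equality follows from the variance of a Brownian bridge. For $H<1/2$, write

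$$|t|^{2H}=c\int_0^\infty(1-e^{-w|t|})w^{-1-2H}\,dw.$$

In predicting $X_1$ from values at distance at least $1$, we may take the weights to sum to one, since $X_0=0$. The mean square error is then the corresponding mixture of errors for the stationary Gaussian processes with covariance $\frac12e^{-w|t|}$. By their Markov property, each such error is at least $\frac12\tanh w\ge\frac12(1-e^{-w})$. Integration gives the claim.

The value $\lambda=1.5$, used in most experiments of [14], therefore satisfies the hypothesis of Corollary 10 whenever $\beta=1/H\ge2$. With this value, the three exponents tested in [14] fall into the three different regimes on a Brownian path. The Lipschitz case is added for comparison.

| $\beta$ | Error on a Brownian path |
|---|---|
| $1$ | $k^{-1+o(1)}$ almost surely |
| $3/2$ | $k^{-2+o(1)}$ almost surely |
| $2$ | $\exp(-\Theta(k/\log k))$ in probability |
| $3$ | does not tend to zero, with positive probability |

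The last row does not conflict with the convergence theorems of [14], which assume that a valid constant is supplied.

## 5. CONCLUSION

On fractional Brownian paths, almost sure convergence of MSPA$_{es}$ is decided by the assumed exponent, whatever the safety factor $\lambda>1$. An exponent below $H$ keeps the estimate bounded and permits failure. An exponent above $H$ gives a polynomial rate. At the exponent $H$, with $\lambda>1/\sigma_H$, the method attains in probability the best order of $\log(1/e_k)$ available to any algorithm.

Three questions remain open: the exact order when $\beta H=1$ and $1<\lambda\le1/\sigma_H$, an almost sure version of Corollary 10, and the rates along α-dense curves.
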